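\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ds}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ap}{\alpha_{p\text{-var}}}
\newcommand{\SM}{\mathcal{SM}_1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{ass}{Assumption}

\title{Heavy-Tailed Limits for Chaotically Perturbed Gradient Descent\\ from a Single Discrete Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim, Wan and \c{S}im\c{s}ekli showed that gradient descent perturbed by a chaotic signal converges in law, as the step-size vanishes, to a Marcus equation driven by a stable L\'evy process. Their proof rests on the theory of rough differential equations with jumps. We give a short proof from first principles, in three steps. (i) An estimate on finite sums shows that the recursion depends H\"older continuously on its driver, in the uniform norm, as long as the $q$-variation of the driver stays bounded for some $q<2$. (ii) Read along completed graphs, the same estimate constructs the Marcus solution and bounds its distance from the recursion. (iii) Tietze's extension theorem turns this bound into convergence in law. We obtain the same conclusion, in the same topology, under weaker hypotheses: the drift need only be Lipschitz, and the coefficients may be unbounded.
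\end{abstract}

\section{Introduction}

Gradient descent minimizes an empirical risk $\hat{\mathcal R}$ by repeated steps along $-\nabla\hat{\mathcal R}$. To study how chaos affects this algorithm, Lim, Wan and \c{S}im\c{s}ekli \cite{LWS22} introduced \emph{multiscale perturbed gradient descent} (MPGD), in which each step is perturbed by the output of a chaotic map $T$. Their analysis concerns the fast-slow systems
\begin{equation}\label{eq:fastslow}
x_{k+1}=x_k+n^{-1}a_n(x_k)+n^{-1/\alpha}b_n(x_k)v(y_k),\qquad y_{k+1}=T(y_k),
\end{equation}
with $\alpha\in(1,2)$. Their main result is stated informally as \cite[Theorem 4.1]{LWS22} and rigorously as \cite[Theorem C.1]{LWS22}. Suppose that $a_n\to a$, that $b_n\to b$, and that the rescaled Birkhoff sums of $v$ converge to a L\'evy process $\mathrm L$ with tight $p$-variation. The theorem says that $x_{\lfloor nt\rfloor}$ then converges in law to the solution of the Marcus equation
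\begin{equation}\label{eq:sde}
\ds X=a(X)\,\ds t+b(X)\diamond\ds\mathrm L .
\end{equation}

For coefficients independent of $n$, this is due to Chevyrev, Friz, Korepanov and Melbourne \cite{CFKM20}. The proof in \cite{LWS22} extends theirs. It links the recursion to \eqref{eq:sde} by four comparisons, through two auxiliary Marcus equations. It imports a bound on the difference between forward and Marcus solutions \cite[Lemma 3.6]{CFKM20}, and the continuity of the solution map for canonical rough differential equations \cite{CF19}. Because of the drift, the latter is needed in a mixed-variation form based on \cite[Chapter 12]{FV10}.

The most direct route we know of is the later one of Chevyrev, Korepanov and Melbourne \cite[Theorem 2.10]{CKM24}, stated for fixed bounded coefficients. They observed that, once time is inserted at the jumps, forward and Marcus equations are instances of one Young equation. We use this observation too. Their argument, which also covers non-Marcus limits, constructs a space of decorated paths and relies on the solution theory of Young equations with general c\`adl\`ag drivers; see \cite{FZ18} for that theory.

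In this paper we show that an estimate on finite sums is enough. Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem C.1]{LWS22} in full, under weaker hypotheses (Theorem~\ref{thm:main}). No result on Young, rough or stochastic differential equations is quoted. Even the existence and uniqueness of the limit come out of the proof.
\item All the analysis is contained in one stability estimate for recursions (Proposition~\ref{prop:stab}), obtained by applying one Gr\"onwall lemma twice. The drift and the dependence of the coefficients on $n$ each cost one term in it. There is no fixed-point argument, no mixed variation and no auxiliary Marcus equation.
\item We deduce a uniform pathwise error bound (Theorem~\ref{thm:det}). With it, the probabilistic step needs no almost surely convergent subsequences, and no completeness or separability of the path space.
\end{itemize}

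The individual tools are known, and the simplification lies in how few are needed. Lemma~\ref{lem:young} and its proof are Young's \cite{You36}; their use for differential equations goes back to Lyons \cite{Lyo94}. Davie \cite{Dav07} built solutions from estimates on the Euler scheme. Friz and Zhang \cite{FZ18} view recursions as equations with piecewise constant drivers, treat large jumps by hand, and combine stability with interpolation. Related discrete estimates appear in \cite{BFT22}.

\section{Preliminaries and Technical Background}

\textbf{Notation.}
Paths are defined on $[0,1]$ and take values in finite-dimensional normed spaces. Vectors carry the Euclidean norm and linear maps the operator norm. We write $D$ for the set of c\`adl\`ag paths in $\R^r$ and $\Lambda$ for the increasing homeomorphisms of $[0,1]$. We put $\Delta h(t)=h(t)-h(t-)$, with $h(0-)=h(0)$. For an interval $I$ and $p\ge1$, let
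\[
[h]_{p,I}=\sup_{t_0<\dots<t_N\text{ in }I}\Big(\sum_k|h(t_{k+1})-h(t_k)|^p\Big)^{1/p},
\qquad \|h\|_{p,I}=\sup_I|h|+[h]_{p,I}.
\]
We omit $I$ when $I=[0,1]$, and $\|h\|_\infty$ is the uniform norm. The quantities $[h]_p$ and $\|h\|_p$ are nonincreasing in $p$, invariant under $\Lambda$, and lower semicontinuous under pointwise convergence. Over adjacent closed intervals, $[h]_{p,I}$ is subadditive and $[h]_{p,I}^p$ is superadditive. For $q<p$, the inequality $[h]_p^p\le(2\|h\|_\infty)^{p-q}[h]_q^q$ gives
\begin{equation}\label{eq:interp}
\|h\|_p\le3\|h\|_\infty^{\kappa}\|h\|_q^{1-\kappa},\qquad\kappa=1-q/p .
\end{equation}

\textbf{Step paths and Young equations.}
A \emph{step path} is constant on each $[u_k,u_{k+1})$ for some partition $P=\{0=u_0<\dots<u_N=1\}$. For any path $h$, let $h^P$ be the step path of this form that agrees with $h$ on $P$. Then $\|h^P\|_q\le\|h\|_q$, and for continuous $h$ we have $h^P\to h$ uniformly as the mesh $|P|\to0$. For step paths $h$ and $g$, with $h$ operator-valued, define the finite sum
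\[
(h\cdot g)(u)=\sum_{0<s\le u}h(s-)\,\Delta g(s).
\]
Now let $g$ be continuous. A \emph{solution} of the Young equation $\ds z=f(z)\,\ds g$, $z(0)=\xi$, is a continuous path $z$, with $[z]_{\tilde p}<\infty$ for some $\tilde p<2$, whose Riemann sums $f(z^P)\cdot g^P$ converge uniformly to $z-\xi$ as $|P|\to0$.\footnote{Uniformity is no restriction. Suppose that all Riemann sums over $[0,1]$ of small mesh lie within $\varepsilon$ of each other. Refining only to the left of a partition point shows that each partial sum is within $\varepsilon$ of the corresponding integral.}

\textbf{Path functions and Skorokhod-type metrics.}
A \emph{path function} $\phi$ for a c\`adl\`ag path $U$ assigns to each jump a continuous path from $U(t-)$ to $U(t)$. The linear path function is denoted by $l$. Enumerate the jumps, insert a time interval of length $\delta2^{-j}$ at the $j$th one, follow $\phi$ on that interval, and rescale time to $[0,1]$. This produces a path $U^{\phi,\delta}$. Let $\theta^\delta(u)$ be the original time at the parameter $u$. This \emph{clock} is continuous and nondecreasing, is constant on the inserted intervals, and satisfies $\|\theta^\delta-\id\|_\infty\le\delta$.

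The space $\mathscr D^{p\text{-var}}$ consists of the pairs $\mathbf U=(U,\phi)$ for which $U^{\phi,\delta}$ is continuous with finite $p$-variation. It carries the distance \cite{CF19,CFKM20}
\begin{equation}\label{eq:alpha}
\ap(\mathbf U,\mathbf U')=\lim_{\delta\to0}\ \inf_{\lambda\in\Lambda}\ \max\big\{\|\lambda-\id\|_\infty,\ \|U^{\phi,\delta}\circ\lambda-(U')^{\phi',\delta}\|_p\big\}.
\end{equation}
In \cite{LWS22} the smaller quantity $[\,\cdot\,]_p$ replaces $\|\cdot\|_p$, so convergence in \eqref{eq:alpha} implies convergence in their sense. A \emph{representation} of $\mathbf U$ is a path $(\theta^\delta,U^{\phi,\delta})\circ\lambda$ with $\lambda\in\Lambda$. The set of representations does not depend on $\delta$ or on the enumeration, because resizing the inserted intervals is a time change in $\Lambda$.

The \emph{completed graph} of a c\`adl\`ag path $W$ is $\Gamma(W)=\{(t,w):w\in[W(t-),W(t)]\}$. The representations $g=(\theta,w)$ of $(W,l)$ are exactly the homeomorphisms $[0,1]\to\Gamma(W)$ that start at $(0,W(0))$. We call them \emph{parametrizations}. The $\SM$ topology on $D$ is given by
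\[
d_{\SM}(W,W')=\inf\|g-g'\|_\infty,
\]
where $g$ and $g'$ range over the parametrizations of $\Gamma(W)$ and $\Gamma(W')$.

\textbf{Marcus differential equations.}
For $a:\R^d\to\R^d$ and $b:\R^d\to\R^{d\times r}$, write $f=(a,b)$, so that $f(x)(t,w)=a(x)t+b(x)w$. To solve $\ds X=a(X)\,\ds t+b(X)\diamond\ds W$ with $X(0)=\xi$, one takes a parametrization $g$ of $\Gamma(W)$, solves $\ds z=f(z)\,\ds g$ with $z(0)=\xi$, and sets $X(t)=z(g^{-1}(t,W(t)))$. The choice of $g$ is immaterial, since time changes in $\Lambda$ map solutions to solutions.

During a jump the clock is constant and $w$ runs along a segment. Hence, up to a time change, $z$ follows the ordinary differential equation $\dot z=b(z)\Delta W(t)$ for unit time. The path function $\phi_b$ (written $\phi_{a,b}$ in \cite{LWS22}) fills the jump of $(W,X)$ with this segment and this trajectory. Thus, for every parametrization $g$ of $\Gamma(W)$,
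\begin{equation}\label{eq:marcusrep}
(g,z)\text{ is a representation of }\Phi_f(\xi,W):=((W,X),\phi_b).
\end{equation}

\section{Fast-Slow Recursions and MPGD}

The fast dynamics enters \eqref{eq:fastslow} only through the path $W_n(t)=n^{-1/\alpha}\sum_{j<\lfloor nt\rfloor}v(y_j)$. We therefore let $W_n$ be any random path in $D$ that starts at $0$ and is constant on each $[k/n,(k+1)/n)$. We consider
\begin{equation}\label{eq:rec}
x_{k+1}=x_k+\tfrac1n\,a_n(x_k)+b_n(x_k)\,\Delta W_n\big(\tfrac{k+1}n\big),\qquad x_0=\xi_n .
\end{equation}
With $f_n=(a_n,b_n)$ and $X_n(t)=x_{\lfloor nt\rfloor}$, the discrete counterpart of $\Phi_f$ is
\[
\Phi^n_{f_n}(\xi_n,W_n):=((W_n,X_n),l).
\]
MPGD is the case $a_n=-\nabla\hat{\mathcal R}$ and $b_n(x)=(-\mu\,\mathrm{diag}(x),\ \sigma I)$, with the rescaled sums of its two perturbations stacked in $W_n$.

Fix $1<\alpha<\gamma\le2$. Let $\mathcal F_M$ be the set of $M$-Lipschitz maps $f=(a,b)$ with $|f(0)|\le M$ such that each column $b^i$ of $b$ is differentiable and
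\[
|Db^i(x)-Db^i(y)|\le M|x-y|^{\gamma-1}\qquad\text{for all }x,y\in\R^d .
\]

\begin{ass}\label{ass:coef}
For some $M$, the maps $f_n$ and $f=(a,b)$ all lie in $\mathcal F_M$, and $f_n\to f$ uniformly on bounded sets.
\end{ass}

\begin{ass}\label{ass:driver}
The pairs $(\xi_n,W_n)$ converge in law to some $(\xi,\mathrm L)$ in $\R^d\times(D,d_{\SM})$. The sequence $[W_n]_q$ is tight for each $q>\alpha$. Finally, $\|\Delta W_n\|_\infty\to0$ in probability.
\end{ass}

\section{Theoretical Analysis}

We state the limit theorem in Subsection~\ref{sec:limit} and the deterministic estimates behind it in Subsection~\ref{sec:pathwise}. Complete proofs are in the Appendix.

\subsection{The Superdiffusive Limit}\label{sec:limit}

\begin{theorem}[Superdiffusive limit]\label{thm:main}
Let Assumptions~\ref{ass:coef} and~\ref{ass:driver} hold, and let $p>\alpha$. Almost surely, $[\mathrm L]_p<\infty$ and \eqref{eq:sde} has a unique solution $X$ with $X(0)=\xi$. Moreover,
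\[
((W_n,X_n),l)\ \xrightarrow{(\mathrm d)}\ ((\mathrm L,X),\phi_b)\qquad\text{in }(\mathscr D^{p\text{-var}},\ap).
\]
If $\mathrm L$ is almost surely continuous at each fixed time, as a L\'evy process is, then the finite-dimensional distributions of $X_n$ converge to those of $X$.
\end{theorem}

This contains \cite[Theorem C.1]{LWS22}. There, $a_n\to a$ and $b_n\to b$ in the bounded H\"older spaces $C^{\gamma_1}$ and $C^{\gamma_2}$, with $\gamma_1>1$ and $\gamma_2>\alpha$. This gives Assumption~\ref{ass:coef} with $\gamma=\min\{\gamma_2,2\}$. Their initial points are deterministic and converge. Their drivers converge in $\SM$, are tight in $q$-variation for $q>\alpha$, and satisfy $\sum_t|\Delta W_n(t)|^2\to0$ almost surely. This gives Assumption~\ref{ass:driver}.

The extra generality is useful for MPGD. Its coefficient $-\mu\,\mathrm{diag}(x)$ is unbounded when $\mu\ne0$, and so lies outside $C^{\gamma_2}$. Assumption~\ref{ass:coef} holds for MPGD as soon as $\nabla\hat{\mathcal R}$ is Lipschitz.

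The informal \cite[Theorem 4.1]{LWS22} is the special case of the Thaler map with a bounded, randomly signed observable, for which $\|\Delta W_n\|_\infty=O(n^{-1/\alpha})$. For this example, \cite{LWS22} quote two facts from Gottwald and Melbourne \cite[Section 5.3]{GM21}: $W_n$ converges in $\SM$ to an $\alpha$-stable L\'evy process, and $[W_n]_q$ is tight for $q>\alpha$. These facts do not involve the slow variable. They are hypotheses of the rigorous theorem, both there and here, and we do not reprove them.

\begin{remark}
The skewness $\beta$ of $\mathrm L$ in that example needs care. As printed in \cite[Section 3]{LWS22}, the sign of the observable is \emph{multiplied} by an independent sign of mean $\beta$ at each visit to the right branch of $T$. For $|\beta|<1$, two such sign chains started from $+1$ and $-1$ can be coupled to agree after finitely many visits. Hence $W_n$ is uniformly close to a copy of $-W_n$, and the limit is symmetric. For a skewed limit the sign should instead be \emph{redrawn} at each visit, as in \cite[Theorem 2.5]{GM21}. Theorem~\ref{thm:main} applies whatever the law of $\mathrm L$.
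\end{remark}

\subsection{Pathwise Stability}\label{sec:pathwise}

Fix $1<q<p<\gamma$ and $M\ge1$, and put $\kappa=1-q/p$. The constants $R$ and $C$ depend only on $q,p,\gamma,M$ and the dimensions, and $C$ may change from line to line. Let $\mathcal G_M$ be the set of paths $g=(\theta,w)$ in $[0,1]\times\R^r$ such that $\theta$ is nondecreasing and $\|w\|_q\le M$.

For step paths $\rho$ and $g$, the equation $z=\rho+f(z)\cdot g$ is a finite recursion, so it has a unique step solution. The whole proof rests on the following estimate, which does not depend on the number of steps.

\begin{proposition}[Discrete stability]\label{prop:stab}
Let $f,f'\in\mathcal F_M$. Let $g,g'\in\mathcal G_M$ and $\rho,\rho'$ be step paths with $\|\rho\|_q,\|\rho'\|_q\le M$, and suppose that
\[
z=\rho+f(z)\cdot g,\qquad z'=\rho'+f'(z')\cdot g'.
\]
Then $\|z\|_q,\|z'\|_q\le R$, and
\begin{equation}\label{eq:stab}
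\|z-z'\|_p\le C\Big(\|\rho-\rho'\|_\infty+\sup_{|x|\le R}|f(x)-f'(x)|+\|g-g'\|_\infty\Big)^{\kappa}.
\end{equation}
\end{proposition}

Here and below, a prime marks a second set of data and never a derivative. The paths $g$ and $g'$ need not jump at the same times, and the clock $\theta$ is part of the driver. This explains why the limit is a Marcus solution. If $W_n$ has small jumps and is $\SM$-close to $W$, then the points $(k/n,W_n(k/n))$ are the values of a step path uniformly close to a parametrization of $\Gamma(W)$. The recursion is therefore close to the solution driven by that parametrization.

To make this precise, let $K_M=\{(\xi,W)\in\R^d\times D:|\xi|\le M,\ \|W\|_q\le M\}$.

\begin{theorem}[Pathwise error bound]\label{thm:det}
For $f\in\mathcal F_M$, the Marcus equation has a unique solution for all data in $K_M$. Let $f,f'\in\mathcal F_M$ and $(\xi,W),(\xi',W')\in K_M$, and put
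\[
\varepsilon=|\xi-\xi'|+\sup_{|x|\le R}|f(x)-f'(x)|+d_{\SM}(W,W').
\]
Then
\begin{equation}\label{eq:det1}
\ap\big(\Phi_f(\xi,W),\Phi_{f'}(\xi',W')\big)\le C\varepsilon^\kappa .
\end{equation}
If $W'$ is constant on each $[k/n,(k+1)/n)$, then also
\begin{equation}\label{eq:det2}
\ap\big(\Phi_f(\xi,W),\Phi^n_{f'}(\xi',W')\big)\le C\big(\varepsilon+n^{-1}+\|\Delta W'\|_\infty\big)^\kappa .
\end{equation}
\end{theorem}

\section{Conclusion}

The homogenization theorem behind MPGD follows from the uniform continuity of a finite recursion in its data. One inequality constructs the limit, absorbs the varying coefficients and bounds the pathwise error. We have not optimized the exponent $\kappa$. It would be interesting to combine \eqref{eq:det2} with rates of convergence for the Birkhoff sums, in order to describe MPGD at a fixed step-size.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

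\section{Overview}

\begin{itemize}
\item Section~\ref{app:stab} proves Proposition~\ref{prop:stab} and extends it to continuous drivers.
\item Section~\ref{app:hom} deduces Theorem~\ref{thm:det} and then Theorem~\ref{thm:main}.
\end{itemize}
Beyond elementary analysis, we use two textbook facts about metric spaces. By Tietze's theorem, a continuous $[-1,1]$-valued function on a closed set extends to such a function on the whole space. By the portmanteau theorem \cite[Section 2]{Bil99}, convergence in law $Y_n\to Y$ can be tested on bounded Lipschitz functions, implies $\mathbb P(Y\in K)\ge\limsup_n\mathbb P(Y_n\in K)$ for closed $K$, and is preserved by maps that are almost surely continuous at $Y$.

\section{Discrete Stability: Proof of Proposition~\ref{prop:stab}}\label{app:stab}

We first prove two lemmas on finite sums.

\begin{lemma}[Young's inequality]\label{lem:young}
Let $p,\tilde p\ge1$ with $\nu=1/p+1/\tilde p>1$, and put $\zeta(\nu)=\sum_{j\ge1}j^{-\nu}$. For step paths $h,g$ and any interval $I$,
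\[
[h\cdot g]_{p,I}\le\zeta(\nu)\,\|h\|_{\tilde p,I}\,[g]_{p,I}.
\]
In particular, $\|h\cdot g\|_p\le2\zeta(\nu)\|h\|_{\tilde p}[g]_p$.
\end{lemma}

\begin{proof}
Let $J=[s,t]\subset I$. For a partition $s=u_0<\dots<u_{N+1}=t$, put $S=\sum_kh(u_k)(g(u_{k+1})-g(u_k))$. Deleting an interior point $u_k$ changes $S$ by at most $A_kB_k$, where $A_k=|h(u_k)-h(u_{k-1})|$ and $B_k=|g(u_{k+1})-g(u_k)|$. By the inequality of arithmetic and geometric means,
\[
\min_{1\le k\le N}A_kB_k\le\Big(\frac1N\sum_kA_k^{\tilde p}\Big)^{1/\tilde p}\Big(\frac1N\sum_kB_k^{p}\Big)^{1/p}\le N^{-\nu}[h]_{\tilde p,J}[g]_{p,J}.
\]
Start from a partition containing all jump times of $h$ and $g$ in $J$, so that $S$ is the increment of $h\cdot g$ over $J$. Delete minimizing points one at a time, until only $h(s)(g(t)-g(s))$ remains. This shows that the increment has norm at most $\zeta(\nu)\|h\|_{\tilde p,I}[g]_{p,J}$. Now sum $p$th powers over consecutive intervals $J$, using superadditivity.
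\end{proof}

\begin{lemma}[Gr\"onwall inequality]\label{lem:gronwall}
Let $1\le p<2$, and let $F$ be $K$-Lipschitz with $F(0)=0$. If step paths satisfy $z=\rho+F(z)\cdot g$ and $[g]_p\le K$, then $\|z\|_p\le C(p,K)\|\rho\|_p$.
\end{lemma}

\begin{proof}
Put $c=K\zeta(2/p)$ and $s_0=0$. While $s_i<1$, let $s_{i+1}$ be the first $t$ with $[g]_{p,[s_i,t]}>1/(4c)$, or $1$ if there is none. By superadditivity, this gives at most $1+(4cK)^p$ intervals. On $I=[s_i,s_{i+1})$ we have $[g]_{p,I}\le1/(4c)$ and $\|F(z)\|_{p,I}\le K\|z\|_{p,I}$. Lemma~\ref{lem:young} therefore yields
\[
\|z\|_{p,I}\le|z(s_i)|+2[z]_{p,I}\le|z(s_i)|+2\|\rho\|_p+\tfrac12\|z\|_{p,I}.
\]
The equation also gives $|\Delta z(s_{i+1})|\le\|\rho\|_p+K^2\|z\|_{p,I}$. Hence
\[
\|z\|_{p,[s_i,s_{i+1}]}\le C(K)\big(|z(s_i)|+\|\rho\|_p\big).
\]
Iterate this from $z(0)=\rho(0)$ and add over the intervals.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
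Apply Lemma~\ref{lem:gronwall} with exponent $q$, with $F=f-f(0)$, and with forcing term $\rho+f(0)(g-g(0))$. This gives $\|z\|_q\le R$, and likewise $\|z'\|_q\le R$.

Let $\varepsilon$ be the bracket in \eqref{eq:stab}. The difference $e=z-z'$ satisfies
\[
e=\tilde\rho+\big(f(z)-f(z')\big)\cdot g,\qquad
\tilde\rho=(\rho-\rho')+(f-f')(z')\cdot g+f'(z')\cdot(g-g').
\]
Each of the paths $\rho-\rho'$, $(f-f')(z')$ and $g-g'$ has $\|\cdot\|_\infty\le\varepsilon$ and $\|\cdot\|_q\le C$. By \eqref{eq:interp}, each has $\|\cdot\|_p\le C\varepsilon^\kappa$. Since $p<2$ and $[g]_p,\|f'(z')\|_p\le C$, Lemma~\ref{lem:young} gives $\|\tilde\rho\|_p\le C\varepsilon^\kappa$.

Next we write the equation for $e$ as a linear one. We have $a(z)-a(z')=Ae$ and $b^i(z)-b^i(z')=B^ie$ for the matrix-valued step paths
\[
A=\frac{(a(z)-a(z'))\,e^T}{|e|^2}\quad(A=0\text{ where }e=0),\qquad B^i=\int_0^1Db^i(z'+se)\,\ds s .
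\]
Both are bounded by $M$. Moreover,
\[
|B^i(t)-B^i(u)|\le M\big(|z(t)-z(u)|+|z'(t)-z'(u)|\big)^{\gamma-1},
\]
so $\|B^i\|_{p/(\gamma-1)}\le C$. With $g=(\theta,w)$, define $m=A\cdot\theta+\sum_{i=1}^rB^i\cdot w^i$. Then
\[
e(u)=\tilde\rho(u)+\sum_{0<s\le u}\Delta m(s)\,e(s-).
\]
As $\theta$ is monotone, $[A\cdot\theta]_1\le M$. As $1/p+(\gamma-1)/p>1$, Lemma~\ref{lem:young} gives $[B^i\cdot w^i]_p\le C$. Thus $[m]_p\le C$. Apply Lemma~\ref{lem:gronwall} again, with driver $m$ and with $F(e)$ the map $N\mapsto Ne$ on matrices. We obtain $\|e\|_p\le C\|\tilde\rho\|_p\le C\varepsilon^\kappa$.
\end{proof}

Continuous paths are uniform limits of step paths, so the estimate extends to them.

\begin{corollary}\label{cor:cont}
Let $f\in\mathcal F_M$, let $|\xi|\le M$, and let $g\in\mathcal G_M$ be continuous. Then $\ds z=f(z)\,\ds g$, $z(0)=\xi$, has a unique solution. For constant $\rho=\xi$ and $\rho'=\xi'$, Proposition~\ref{prop:stab} remains true when one or both drivers are continuous.
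\end{corollary}

\begin{proof}
All limits are taken as $|P|\to0$. Let $y_P$ solve $y_P=\xi+f(y_P)\cdot g^P$. By \eqref{eq:stab}, the paths $y_P$ are uniformly Cauchy. Their limit $z$ satisfies $\|z\|_q\le R$. It is continuous, because $\|\Delta y_P\|_\infty\le C\|\Delta g^P\|_\infty\to0$. By \eqref{eq:interp}, $\|f(z^P)-f(y_P)\|_p\to0$. Lemma~\ref{lem:young} then shows that
\[
f(z^P)\cdot g^P-(y_P-\xi)=\big(f(z^P)-f(y_P)\big)\cdot g^P\to0
\]
uniformly, so $z$ is a solution. The bound \eqref{eq:stab} passes to the limit by lower semicontinuity.

Let $\tilde z$ be any solution. By Lemma~\ref{lem:young}, the sums $f(\tilde z^P)\cdot g^P$ are bounded in $\|\cdot\|_q$, and hence $\|\tilde z\|_q<\infty$. The paths $\rho_P=\tilde z^P-f(\tilde z^P)\cdot g^P$ are therefore bounded in $\|\cdot\|_q$, and they tend uniformly to $\xi$. Proposition~\ref{prop:stab}, with a larger $M$, gives $\|\tilde z^P-y_P\|_\infty\to0$. Thus $\tilde z=z$.
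\end{proof}

\section{Homogenization: Proofs of Theorems~\ref{thm:det} and~\ref{thm:main}}\label{app:hom}

It remains to translate \eqref{eq:stab} into the metrics of the theorem. A \emph{traversal} of $\Gamma(W)$ is a parametrization with pauses allowed. That is, it has the form $g\circ\psi$, where $g$ is a parametrization and $\psi:[0,1]\to[0,1]$ is continuous, nondecreasing and onto. The next lemma collects known facts: compare (a) with \cite[Lemma 8.13]{CKM24} and \cite[Lemma 2.4]{BFS26}, and (b) with \cite[Lemma C.1]{LWS22}. We include the proofs.

\begin{lemma}\label{lem:graph}
\leavevmode
\begin{enumerate}
\item[(a)] $\ap(\mathbf U,\mathbf U')=\inf\max\{\|\theta-\theta'\|_\infty,\|Z-Z'\|_p\}$, where the infimum is over representations $(\theta,Z)$ of $\mathbf U$ and $(\theta',Z')$ of $\mathbf U'$.
\item[(b)] Every traversal $(\theta,w)$ of $\Gamma(W)$ satisfies $\|w\|_q=\|W\|_q$.
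\item[(c)] For every traversal $g'$ of $\Gamma(W')$ and every $\eta>0$, some parametrization $g$ of $\Gamma(W)$ satisfies $\|g-g'\|_\infty\le d_{\SM}(W,W')+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing $\|\lambda-\id\|_\infty$ in \eqref{eq:alpha} by $\|\theta^\delta\circ\lambda-(\theta')^\delta\|_\infty$ changes the infimum by at most $2\delta$. By invariance under $\Lambda$, the new infimum equals the stated one for every $\delta$.

(b) Write $w(u)=(1-\omega(u))W(\theta(u)-)+\omega(u)W(\theta(u))$, where $\omega(u)\in[0,1]$ is nondecreasing on each level set of $\theta$. For $c\in(0,1)$, let $w_c(u)$ be $W(\theta(u))$ if $\omega(u)>c$, and $W(\theta(u)-)$ otherwise. The path $w_c$ runs through values and left limits of $W$ in chronological order, so $\|w_c\|_q\le\|W\|_q$. Since $w=\int_0^1w_c\,\ds c$, Minkowski's inequality gives $\|w\|_q\le\|W\|_q$. The converse holds because $w$ visits all values of $W$ in order.

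(c) Choose parametrizations $\tilde g,\tilde g'$ with $\|\tilde g-\tilde g'\|_\infty<d_{\SM}(W,W')+\eta$, and write $g'=\tilde g'\circ\psi$. By uniform continuity of $\tilde g$, the parametrization $g=\tilde g\circ((1-s)\psi+s\,\id)$ works for small $s>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}

\begin{proof}
By Lemma~\ref{lem:graph}(b), all traversals of $\Gamma(W)$ and $\Gamma(W')$ lie in $\mathcal G_M$. Existence and uniqueness thus follow from Corollary~\ref{cor:cont}.

Let $\mathbf U'$ be either $\Phi_{f'}(\xi',W')$ or $\Phi^n_{f'}(\xi',W')$, and fix a representation $(\theta',w',z')$ of it. Then $g'=(\theta',w')$ is a traversal of $\Gamma(W')$; it pauses where the recursion jumps and $W'$ does not. Given $\eta>0$, choose $g$ by Lemma~\ref{lem:graph}(c), and let $z$ solve $\ds z=f(z)\,\ds g$, $z(0)=\xi$. By \eqref{eq:marcusrep}, Lemma~\ref{lem:graph}(a) and \eqref{eq:interp},
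\begin{equation}\label{eq:reduce}
\ap\big(\Phi_f(\xi,W),\mathbf U'\big)\le\|g-g'\|_p+\|z-z'\|_p\le C(\varepsilon+\eta)^\kappa+\|z-z'\|_p .
\end{equation}

In the first case, $z'$ solves $\ds z'=f'(z')\,\ds g'$. Corollary~\ref{cor:cont} gives $\|z-z'\|_p\le C(\varepsilon+\eta)^\kappa$, and letting $\eta\to0$ proves \eqref{eq:det1}.

In the second case, write $\mathbf U'=((W',X'),l)$ and $\tau=n^{-1}+\|\Delta W'\|_\infty$. Let $P$ consist of the points $u_k=\max\{u:\theta'(u)=k/n\}$, $0\le k\le n$. At $u_k$ the representation takes the value $(k/n,W'(k/n),X'(k/n))$. The recursion \eqref{eq:rec} therefore says exactly that
\[
(z')^P=\xi'+f'\big((z')^P\big)\cdot(g')^P .
\]
On $[u_k,u_{k+1}]$, each of $\theta',w',z'$ stays in the segment between its end values. Hence
\[
\|g'-(g')^P\|_\infty\le\tau,\qquad\|z'-(z')^P\|_\infty\le M(1+R)\tau .
\]
Since $(\theta',z')$ is a traversal of $\Gamma(X')$, Lemma~\ref{lem:graph}(b) gives $\|z'\|_q=\|X'\|_q=\|(z')^P\|_q\le R$. We now apply Corollary~\ref{cor:cont} to the drivers $g$ and $(g')^P$, and \eqref{eq:interp} to $(z')^P-z'$:
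\[
\|z-z'\|_p\le\|z-(z')^P\|_p+\|(z')^P-z'\|_p\le C(\varepsilon+\eta+\tau)^\kappa+C\tau^\kappa .
\]
Inserting this in \eqref{eq:reduce} and letting $\eta\to0$ proves \eqref{eq:det2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $\ap$ is nonincreasing in $p$, we may assume $p<\gamma$. Fix $q\in(\alpha,p)$, and write $Y_n=(\xi_n,W_n)$ and $Y=(\xi,\mathrm L)$.

The set $K_M$ is closed. Indeed, if $W^j\to W$ in $\SM$, then by Lemma~\ref{lem:graph}(c) a fixed parametrization of $\Gamma(W)$ is a uniform limit of parametrizations of $\Gamma(W^j)$. Lemma~\ref{lem:graph}(b) and lower semicontinuity give $\|W\|_q\le\liminf_j\|W^j\|_q$.

Let $\eta>0$. As $\|W_n\|_q\le2[W_n]_q$, the assumptions provide an $M$ such that $f,f_n\in\mathcal F_M$ and $\mathbb P(Y_n\notin K_M)\le\eta$ for all $n$. By the portmanteau theorem, $\mathbb P(Y\notin K_M)\le\eta$. Since $\eta$ is arbitrary, $\|\mathrm L\|_q<\infty$ almost surely, and Theorem~\ref{thm:det} gives the unique solution $X$.\footnote{Both sides of the limit theorem are measurable. By \eqref{eq:det1}, $\Phi_f$ is continuous on each closed set $K_M$. The pair $((W_n,X_n),l)$ depends continuously on its $n+1$ values once its set of jump times is fixed, and there are finitely many such sets.}

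Let $G:\mathscr D^{p\text{-var}}\to[-1,1]$ be Lipschitz. By \eqref{eq:det1}, $G\circ\Phi_f$ is continuous on $K_M$. Tietze's theorem extends it to a continuous $H:\R^d\times D\to[-1,1]$. On the event $Y_n\in K_M$, apply \eqref{eq:det2} with both data equal to $Y_n$:
\[
\big|G(\Phi^n_{f_n}(Y_n))-H(Y_n)\big|\le C\,\mathrm{Lip}(G)\Big(\sup_{|x|\le R}|f_n(x)-f(x)|+n^{-1}+\|\Delta W_n\|_\infty\Big)^\kappa .
\]
The right side tends to $0$ in probability, and the left side never exceeds $2$. Also $\mathbb EH(Y_n)\to\mathbb EH(Y)$, and $|\mathbb EH(Y)-\mathbb EG(\Phi_f(Y))|\le2\eta$. Therefore
\[
\limsup_{n\to\infty}\big|\mathbb EG(\Phi^n_{f_n}(Y_n))-\mathbb EG(\Phi_f(Y))\big|\le4\eta .
\]
Letting $\eta\to0$ proves the convergence in law.

For the last assertion, note that $X$ is continuous wherever $\mathrm L$ is. It thus suffices to show that $\mathbf U\mapsto U(t)$ is continuous at every $\mathbf U$ with $\Delta U(t)=0$. Let $\mathbf U_j\to\mathbf U$, and fix a representation $(\theta,Z)$ of $\mathbf U$. By Lemma~\ref{lem:graph}(a) and invariance under $\Lambda$, there are representations $(\theta_j,Z_j)$ of $\mathbf U_j$ that converge uniformly to $(\theta,Z)$. Write $U_j(t)=Z_j(u_j)$ with $\theta_j(u_j)=t$. The set $\theta^{-1}(t)$ is a single point $u$, so $u_j\to u$. Hence $U_j(t)\to Z(u)=U(t)$.
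\end{proof}

\end{document}
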